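\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\begin{document}

\title{A One-step Proof of the Distributed Forgetting-factor Regret Bound
over Undirected Connected Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Regret bounds for distributed online algorithms usually rest on a separate
analysis of the consensus error. This paper gives a short proof, with no such
analysis, of the distributed forgetting-factor regret (DFFR) bound of Mo, Li,
Zuo and Wang for their gradient-free algorithm. Averaging lowers the mean
squared distance to a comparator, and this decrease pays for the disagreement
in the same round. The argument removes two of the six terms of the original
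bound and allows every forgetting factor. The printed statement is false
without two corrections: the graph must not be bipartite, and the smoothing
term needs the coefficient $4$ in place of $1$. We prove the corrected
statement and show by examples that neither correction can be weakened. The
companion bound for the projection-free algorithm follows from Lipschitz
continuity alone.
\end{abstract}

\section{Introduction}
\IEEEPARstart{O}{nline} convex optimization asks a learner to make each
decision before its cost is known, and measures performance by regret
\cite{zink}. A small average regret says little about the last decision.
Liu, Zhao and Yin \cite{lzy} therefore discounted old losses by a forgetting
factor; see \cite{yyz} for related work on discounted regret. Mo, Li, Zuo and
Wang \cite{mo} carried this criterion to multi-agent systems. Their main
result, \cite[Theorem~1]{mo}, bounds the resulting DFFR for an algorithm that
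sees only two function values per agent and round.

The usual analysis of such algorithms has two stages. One proves a descent
inequality up to a consensus error, and then controls that error through the
history of the iterates. In \cite{mo}, as in \cite{nop} and the recent
monograph \cite[Section~2.3.3]{yps}, the second stage uses an expansion in
powers of the weight matrix and a geometric mixing estimate. A shorter version
sums a contraction recursion for the consensus error, using a spectral gap
\cite{sy,cr}. In \cite{mo}, the second stage produces a double sum, two extra
terms, and the requirement that the forgetting factor exceed the mixing rate.

This paper dispenses with the second stage. Its contributions are the
following.

(1) We derive the DFFR bound from one inequality per round. Disagreement of
size $D$ costs a multiple of $D$, while averaging gains a multiple of
$D^2/\alpha_t$, where $\alpha_t$ is the step size. Completing the square
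eliminates $D$, so we never have to show that it is small. No matrix powers,
eigenvalues, consensus recursions or lemmas of \cite{mo} are used.

(2) We determine the correct form of \cite[Theorem~1]{mo}, which cannot be
proved literally as printed. It fails on every bipartite graph, and its
smoothing term is too small. We prove it on all other connected graphs, with
the best possible coefficient in that term. Each of the remaining terms is
kept, reduced or removed.

The ingredients are classical. Lemma~\ref{lem:avg} is a vector variant of the
variance-decrease estimates of Nedi\'c, Olshevsky, Ozdaglar and Tsitsiklis
\cite{noot}. The view of averaging as a quadratic penalty of strength
$1/\alpha_t$ appears in Yuan, Ling and Yin \cite{yly}, and \cite{mo} also
completes a square, there to absorb the increments of the projected step.
Smoothing and shrinking the feasible set come from Flaxman, Kalai and McMahan
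\cite{fkm}, and the bounded two-point estimator from Agarwal, Dekel and Xiao
\cite{adx}. The final summation is that of Zinkevich \cite{zink}, with
discount weights as in \cite{lzy,yyz,mo}. What is offered here is their
combination, and everything needed is proved below.

Section II states the problem and the averaging lemma. Sections III and IV
treat the gradient-free and the projection-free algorithm. Section V gives the
examples showing that the corrections are necessary; the upper bounds do not
depend on them.

\emph{Notation:} $\|\cdot\|$ is the Euclidean norm on $\mathbb{R}^d$, with
unit ball $\mathbb{B}$ and unit sphere $\mathbb{S}$. The projection onto a
closed convex set $Y$ is $P_Y$. We write $[n]=\{1,\dots,n\}$,
$(a)_+=\max\{a,0\}$, and $x[1]$ for the first coordinate of $x$.

\section{Problem description and lemmas}
There are $n$ agents on an undirected graph $G$, which may have loops. The
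nonnegative matrix $W=[w_{ij}]$ has $w_{ij}>0$ exactly when $\{i,j\}$ is an
edge. In round $t$, agent $i$ chooses $x_i^t\in X\subset\mathbb{R}^d$ and has
the local loss $f_i^t$. Put $f_t=\frac1n\sum_i f_i^t$, and let $x_*^t$
minimize $f_t$ over $X$. For $\rho\in(0,1)$, the DFFR is
\begin{equation}
R_T^F=\sum_{t=1}^T\rho^{T-t}m_t,\qquad
m_t=\frac1n\sum_{k=1}^n f_t(x_k^t)-f_t(x_*^t).
\end{equation}

\noindent\textbf{Assumption 1.} Each $f_i^t$ is convex and differentiable on
$X$, with $\|\nabla f_i^t\|\le L$ there.

\noindent\textbf{Assumption 2.} $X$ is compact and convex, and
$M=\max_{x\in X}\|x\|$.

\noindent\textbf{Assumption 3.} (a) Every positive entry of $W$ is at least
$\omega\in(0,1)$. (b) All rows and columns of $W$ sum to $1$. (c) $G$ is
connected. (d) $G$ is not bipartite, a loop counting as an odd cycle.

\textit{Remark 1.} Condition (d) holds as soon as one $w_{ii}$ is positive. It
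is not listed in \cite{mo}, but it is used there: the mixing estimate
\cite[Lemma~1]{mo} makes all entries of $W^t$ tend to $1/n$, which is
impossible on a bipartite graph. The smoothness of the losses assumed in
\cite{mo} will not be needed.

Throughout, $\eta=\omega/(4n^2)$. The next lemma is the only fact about the
network that we use.

\begin{lemma}\label{lem:avg}
Let Assumption 3 hold, let $x_1,\dots,x_n,y\in\mathbb{R}^d$, and put
$z_i=\sum_jw_{ij}x_j$ and $D=\max_{k,l}\|x_k-x_l\|$. Then
\begin{equation}
\sum_{i=1}^n\|z_i-y\|^2\le\sum_{i=1}^n\|x_i-y\|^2-\eta D^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $h=\max\{\|x_j-z_i\|:w_{ij}>0\}$. Summing the identity
\[
\sum_jw_{ij}\|x_j-y\|^2=\|z_i-y\|^2+\sum_jw_{ij}\|x_j-z_i\|^2
\]
over $i$ gives $\sum_j\|x_j-y\|^2\ge\sum_i\|z_i-y\|^2+\omega h^2$. It remains
to show that $D\le2nh$. Any two agents are joined by a walk $i_0,\dots,i_m$ of
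even length, going around an odd cycle if necessary. A shortest such walk
visits each vertex at most once at each parity, so $m<2n$. Consecutive points
of the chain $x_{i_0},z_{i_1},x_{i_2},\dots,x_{i_m}$ are at most $h$ apart,
which proves the claim.
\end{proof}

\section{DFFR of the Gradient-free Algorithm}
Bandit feedback requires one more hypothesis from \cite{mo}.

\noindent\textbf{Assumption 4.} For some $r,L_1>0$, we have
$r\mathbb{B}\subset X$, and $|f_i^t|\le L_1$ on $X$ for all $i$ and $t$.

Fix $\delta\in(0,r)$, and put $\epsilon=\delta/r$ and
$X_\delta=(1-\epsilon)X$. For $c\in X$ and $v\in\mathbb{B}$, the point
$(1-\epsilon)c+\delta v$ is a convex combination of $c$ and $rv$. It therefore
lies in $X$, and each local or global loss $f$ satisfies
\begin{equation}\label{shrink}
f\big((1-\epsilon)c+\delta v\big)\le(1-\epsilon)f(c)+\epsilon f(rv)
\le f(c)+2\epsilon L_1 .
\end{equation}

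\begin{lemma}\label{lem:grad}
Let Assumptions 1, 2 and 4 hold, let $f$ be a local loss, and let
$x\in X_\delta$. For $u$ uniform on $\mathbb{S}$, put
$g=\frac d\delta\big(f(x+\delta u)-f(x)\big)u$ and $p=\E g$. Then
$\|g\|\le dL$, $\|p\|\le L$, and
\begin{equation}
f(x)-f(c)\le\ip{p}{x-(1-\epsilon)c}+2\epsilon L_1\qquad\text{for all }c\in X.
\end{equation}
\end{lemma}

\begin{proof}
The first bound holds because $f$ is $L$-Lipschitz. Let $v$ be uniform on
$\mathbb{B}$. Since $\E u=0$ and the area of $\mathbb{S}$ is $d$ times the
volume of $\mathbb{B}$, the divergence theorem gives
$p=\E\nabla f(x+\delta v)$. Hence $\|p\|\le L$ and, by convexity,
\begin{equation}\label{smooth}
\E f(x+\delta v)-\E f(y+\delta v)\le\ip{p}{x-y}
\qquad\text{for all }y\in X_\delta .
\end{equation}
Take $y=(1-\epsilon)c$. The first expectation is at least $f(x)$ by Jensen's
inequality, and the second is at most $f(c)+2\epsilon L_1$ by \eqref{shrink}.
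\end{proof}

\noindent\rule{\linewidth}{0.08em}\\
\textbf{Algorithm 1} (gradient-free, \cite{mo}). Start from
$x_i^1\in X_\delta$. In round $t$, agent $i$ draws $u_i^t$ uniformly from
$\mathbb{S}$, independently of the past and of the current losses, and sets
\[
g_i^t=\frac d\delta\big(f_i^t(x_i^t+\delta u_i^t)-f_i^t(x_i^t)\big)u_i^t,\qquad
z_i^{t+1}=\sum_{j=1}^nw_{ij}x_j^t,\qquad
x_i^{t+1}=P_{X_\delta}\big(z_i^{t+1}-\alpha_tg_i^t\big).
\]
\rule{\linewidth}{0.05em}

Let $\tilde x_*^t$ minimize $f_t$ over $X_\delta$, and put
$\tilde\theta_t=\|\tilde x_*^t-\tilde x_*^{t+1}\|$. If there is no round
$T+1$, any point of $X_\delta$ may serve as $\tilde x_*^{T+1}$.

\begin{theorem}\label{thm:main}
Let Assumptions 1--4 hold, let $\alpha_1\ge\dots\ge\alpha_T>0$, and put
$K=L^2(d^2+4n/\eta)$. For every $\rho\in(0,1)$, Algorithm 1 satisfies
\begin{equation}\label{main}
\E R_T^F\le\frac{2M^2}{\alpha_T}+\sum_{t=1}^T\rho^{T-t}
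\left(\frac{K\alpha_t}{2}+\frac{4\delta L_1}{r}
+\frac{2M\,\E\tilde\theta_t}{\alpha_t}\right).
\end{equation}
\end{theorem}

\begin{proof}
Define
\[
y_t=(1-\epsilon)\tilde x_*^t\in X_\delta,\qquad
V_t=\frac1n\sum_i\|x_i^t-y_t\|^2\le4M^2,\qquad
D_t=\max_{k,l}\|x_k^t-x_l^t\|,
\]
and let $p_i^t$ be the mean of $g_i^t$ given the past and the current losses.

Both $x_k^t$ and $z_i^{t+1}$ lie within $D_t$ of $x_i^t$. So
Lemma~\ref{lem:grad}, with $c=\tilde x_*^t$, gives
\[
f_i^t(x_k^t)-f_i^t(\tilde x_*^t)
\le\ip{p_i^t}{z_i^{t+1}-y_t}+2LD_t+2\epsilon L_1 .
\]
By \eqref{shrink},
$f_t(\tilde x_*^t)\le f_t((1-\epsilon)x_*^t)\le f_t(x_*^t)+2\epsilon L_1$.
Averaging over $i$ and $k$ therefore yields
\begin{equation}\label{cost}
m_t\le\frac1n\sum_i\ip{p_i^t}{z_i^{t+1}-y_t}+2LD_t+4\epsilon L_1 .
\end{equation}

Replacing $y_{t+1}$ by $y_t$ changes the squared distance to a point of $X$ by
at most $4M\tilde\theta_t$, and projection onto $X_\delta$ does not increase
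the distance to $y_t$. Thus
\[
\|x_i^{t+1}-y_{t+1}\|^2\le\|z_i^{t+1}-y_t\|^2
-2\alpha_t\ip{g_i^t}{z_i^{t+1}-y_t}+\alpha_t^2d^2L^2+4M\tilde\theta_t .
\]
Average over $i$ and apply Lemma~\ref{lem:avg} to get
\begin{equation}\label{gain}
\frac1n\sum_i\ip{g_i^t}{z_i^{t+1}-y_t}\le\frac{V_t-V_{t+1}}{2\alpha_t}
-\frac{\eta D_t^2}{2n\alpha_t}+\frac{\alpha_td^2L^2}{2}
+\frac{2M\tilde\theta_t}{\alpha_t}.
\end{equation}

The sums in \eqref{cost} and \eqref{gain} have the same expectation. Whatever
the value of $D_t$, completing the square gives
$2LD_t-\eta D_t^2/(2n\alpha_t)\le2n\alpha_tL^2/\eta$. Hence
\begin{equation}\label{onestep}
\E m_t\le\frac{\E V_t-\E V_{t+1}}{2\alpha_t}+\frac{K\alpha_t}{2}
+4\epsilon L_1+\frac{2M\,\E\tilde\theta_t}{\alpha_t}.
\end{equation}
Multiply by $\rho^{T-t}$ and sum. The weights $b_t=\rho^{T-t}/(2\alpha_t)$
increase with $t$, so, with $b_0=0$,
\begin{equation}\label{tele}
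\sum_{t=1}^Tb_t(V_t-V_{t+1})\le\sum_{t=1}^T(b_t-b_{t-1})V_t
\le4M^2b_T=\frac{2M^2}{\alpha_T}.
\end{equation}
This proves \eqref{main}.
\end{proof}

To compare with \cite{mo}, we recall the quantities used there. For an integer
$B\ge1$, let $\gamma=(1-\eta)^{-2}$ and $\lambda=(1-\eta)^{1/B}$. For
$\lambda<\rho<1$, let
\[
\sigma=(4+5d)L+\frac{2L(1+d)}{\rho(\rho-\lambda)},\qquad
F_i^t=\big|\,\|x_i^{t+1}-z_i^{t+1}\|-\|x_i^t-z_i^t\|\,\big|,
\]
with $z_i^1$ fixed arbitrarily, and set
\begin{align}
U_T(C)={}&2L(1+d)\gamma\sum_{j=1}^n\E\|x_j^1\|\sum_{t=1}^T\rho^{T-t}\lambda^{t-2}
+\frac{4L(1+d)}{n}\sum_{t=1}^T\rho^{T-t}\sum_{i=1}^n\E F_i^t\nonumber\\
&+\frac{2M^2}{\alpha_T}+\sum_{t=1}^T\rho^{T-t}
\left(\frac{n\sigma^2\alpha_t}{2}+\frac{C\delta L_1}{r}
+\frac{2M\,\E\tilde\theta_t}{\alpha_t}\right).\label{U}
\end{align}
The inequality printed in \cite[Theorem~1]{mo} is $\E R_T^F\le U_T(1)$.

\begin{corollary}\label{cor}
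Under the hypotheses of Theorem~\ref{thm:main}, $\E R_T^F\le U_T(4)$ for
$\lambda<\rho<1$. The printed bound $\E R_T^F\le U_T(1)$ holds if, in
addition, either
\textup{(a)} $L_1$ is chosen with $L_1\ge4\sup_{i,t,x}|f_i^t(x)|$, or
\textup{(b)} $\delta L_1/r\le n\sigma^2\alpha_T/7$.
\end{corollary}

\begin{proof}
Since $\rho(\rho-\lambda)\le1-\lambda\le\eta$, we have
$\sigma\ge4L(d+1/\eta)$. As $1/\eta\ge4n$, this gives $\sigma^2\ge16K$. The
first line of \eqref{U} is nonnegative, so \eqref{main} implies the first
claim. In case (a), apply it with $L_1/4$ in place of $L_1$. In case (b),
$(n\sigma^2-K)\alpha_t/2\ge\frac{15}{32}n\sigma^2\alpha_T\ge3\delta L_1/r$,
which covers the difference between the smoothing terms.
\end{proof}

\textit{Remark 2.} A constant step $\alpha$ is allowed, so the same statements
cover \cite[Corollary~1]{mo}. If moreover $\E\tilde\theta_t\to0$, then
\[
\limsup_{T\to\infty}\E R_T^F\le\frac{2M^2}{\alpha}
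+\frac{K\alpha/2+4\delta L_1/r}{1-\rho},
\]
without the hypothesis on $F_i^t$ made in \cite[Remark~6]{mo}. Also,
\eqref{onestep} involves a single round. Theorem~\ref{thm:main} therefore
holds unchanged for a sequence of matrices $W_t$, each satisfying Assumption 3
with the same $\omega$.

\section{DFFR of the Projection-free Algorithm}
The second algorithm of \cite{mo} replaces the projection by a Frank--Wolfe
step. With $\nu_t=\frac1n\sum_i\|x_i^t-x_*^t\|$, the bound in
\cite[Theorem~2]{mo} is $L\sum_t\rho^{T-t}\nu_t$ plus four nonnegative terms.
Those terms can be dropped, and the update rule plays no role.

\begin{theorem}
Under Assumptions 1 and 2, any decisions $x_i^t\in X$ satisfy
$R_T^F\le L\sum_{t=1}^T\rho^{T-t}\nu_t$ for every $\rho\in(0,1)$. If
$\nu_t\to0$, then $R_T^F\to0$ and $m_T\to0$.
\end{theorem}

\begin{proof}
Since $f_t$ is $L$-Lipschitz, $0\le m_t\le L\nu_t$. If $\nu_t\to0$, then
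$\sum_{k=0}^{T-1}\rho^k\nu_{T-k}\to0$ by dominated convergence.
\end{proof}

\textit{Remark 3.} The proof in \cite{mo} applies Assumption 1 at the
iterates, and so treats them as feasible. If they leave $X$, that assumption
must be read on a convex set containing both $X$ and the iterates. Then
$|m_t|\le L\nu_t$, and the conclusions are the same.

\section{Examples}
The examples below satisfy all hypotheses printed in \cite{mo}, including
smoothness. In each of them $B=1$, $r=1$, $\alpha_t=t^{-1/2}$ and
$\tilde\theta_t=0$. Since $z_i^{t+1}\in X_\delta$, we have
$\|x_i^{t+1}-z_i^{t+1}\|\le dL\alpha_t$, and so $F_i^t\le dL\alpha_{t-1}$ for
$t\ge2$. The iterates do not depend on $\rho$, and $\sigma$ stays bounded as
$\rho\uparrow1$. Thus, if $\E R_T^F\le U_T(C)$ for all $T$ and all
$\rho\in(\lambda,1)$, letting $\rho\uparrow1$ gives
\begin{equation}\label{test}
\frac1T\sum_{t=1}^T\E m_t\le C\delta L_1+O(T^{-1/2}).
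\end{equation}

\textit{Example 1 (the printed coefficient fails).} Let $n=d=1$, $W=[1]$,
$X=[-1,3]$, $f_t(x)=1-x$ and $L_1=2$. The minimizer is $3$, while every
iterate is at most $3(1-\delta)$. So $m_t\ge3\delta=\frac32\delta L_1$, and
\eqref{test} fails for $C=1$. Two steps of \cite{mo} lose smoothing terms: the
passage from (17) to (18) there omits $-\epsilon f_t(x_*^t)$, and in (22) two
errors $L\delta$ are cancelled although they add.

\textit{Example 2 (every bipartite graph fails).} Let $W$ satisfy
Assumption 3(a)--(c) with $G$ bipartite. Take $X=[-1,1]$, $f_i^t(x)=x^2/2$,
$L_1=1/2$ and $\delta<1/2$. Start one side of $G$ at $1-\delta$ and the other
at $-(1-\delta)$. In such a state $z_i^{t+1}=-x_i^t$, and
$g_i^t=x_i^t+\delta u_i^t/2$ has the sign of $x_i^t$. Hence $x_i^{t+1}=-x_i^t$
for all $t$, and $m_t>1/8$. For any given $C$, \eqref{test} fails once $\delta$
is small.

\textit{Example 3 (the coefficient $4$ is optimal).} Suppose that
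Corollary~\ref{cor} holds with a constant $C$ in place of $4$. Let $n=1$,
$W=[1]$, $d=2$, $N\ge2$ and $\delta=N^{-3}$. With the unit vectors
$a_\pm=(1/N,\pm\sqrt{1-N^{-2}})$, let
\[
X=\{x:\ \ip{a_+}{x}\le1,\ \ip{a_-}{x}\le1,\ x[1]\ge-1\}.
\]
This triangle contains $\mathbb{B}$ and has the vertex $e=(N,0)$. Put
$s_\pm(x)=(1-\ip{a_\pm}{x})/\delta$ and $s=(s_++s_-)/2$. On $X$ we have
$s_\pm\ge0$ and $\delta s\le1+1/N$. For $\xi_t\in\{0,1\}$, define
\[
f_t=\delta s+\frac{\xi_t}{2N}\big[(1-s_+)_+^2+(1-s_-)_+^2\big]-L_1,
\qquad L_1=\frac12+\frac1N .
\]
These losses are convex, have Lipschitz gradients, and satisfy $|f_t|\le L_1$
on $X$. On $X_\delta$ we have $s_\pm\ge1$, so the bracket vanishes there and
$\tilde x_*^t=(1-\delta)e$ for all $t$.

The error term in \eqref{test} is uniform in the sequence $(\xi_t)$. We may
therefore average \eqref{test} over independent $\xi_t$ with
$\Pr(\xi_t=1)=1/N$. The iterate $x^t$ is independent of $\xi_t$. Moreover,
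$m_t\ge0$ always, and $m_t=\delta s(x^t)$ when $\xi_t=0$. With
$\bar s_T=\frac1T\sum_t\E s(x^t)\ge1$, we obtain
\begin{equation}\label{lower}
(1-1/N)\,\bar s_T\le C\,(1/2+1/N)+O(T^{-1/2}).
\end{equation}

We next show that $\bar s_T$ cannot be much below $2$. For $v$ uniform on
$\mathbb{B}$, let $\hat f_t(x)=\E_vf_t(x+\delta v)$ and
$q(\tau)=\E_v(1-\tau+v[1])_+^2$. The function $q$ does not depend on $N$. It is
convex, non-increasing, and positive for $\tau<2$. By rotational symmetry,
\[
\hat f_t+L_1=\delta s+\frac{\xi_t}{2N}\big[q(s_+)+q(s_-)\big]
\ge\delta s+\frac{\xi_t}{N}\,q(s).
\]
At $y_t=(1-\delta)^2e$ we have $s_\pm=2-\delta$ and $q(s_\pm)\le\delta^2$, so
$\hat f_t(y_t)+L_1\le2\delta$. By \eqref{smooth}, \eqref{gain}, and
\eqref{tele} with $\rho=1$,
\[
\sum_{t=1}^T\E\big[\hat f_t(x^t)-\hat f_t(y_t)\big]\le O(\sqrt T).
\]
Since $\E\xi_t/N=\delta N$, Jensen's inequality now gives
$\bar s_T-2+Nq(\bar s_T)\le O(T^{-1/2})$. In particular,
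$q(\bar s_T)\le2/N$ for large $T$.

Fix $\tau<2$ and take $N>2/q(\tau)$. Then $\bar s_T>\tau$ for large $T$, and
\eqref{lower} yields $(1-1/N)\tau\le C(1/2+1/N)$. Letting $N\to\infty$ and
then $\tau\uparrow2$ shows that $C\ge4$.

\section{Conclusions}
The DFFR bound for the gradient-free algorithm follows from the ordinary
squared-distance argument, once the decrease caused by averaging is kept. The
proof needs no consensus estimate, and it covers every forgetting factor as
well as switching graphs. The bound of \cite{mo} holds with the smoothing term
$4\delta L_1/r$ on exactly those connected graphs that are not bipartite, and
no smaller universal coefficient is possible.

\end{document}
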